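# Incremental Actor-Critics Cannot Achieve Optimal Sample Efficiency Under the Sequential Extrapolation Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value-based reinforcement learning (RL) attains $\sqrt T$ regret whenever the critic class is Bellman complete and has a small sequential extrapolation coefficient (SEC). The actor-critic guarantee of Tan, Fan and Wei (2025) also depends on the Bellman eluder dimension, which can be far larger. We show that no critic can close this gap for an actor that moves in small steps.

We construct Bellman complete MDPs with two actions whose horizon, log class size and SEC are polylogarithmic in $T$. On these MDPs, every learner whose Markov policy moves a total distance $L$ has worst-case regret $\tilde\Omega(T/\sqrt L)$. Optimal regret therefore requires $\tilde\Omega(T)$ policy switches.

For mirror ascent with step size $\eta\ge1/T$, arbitrary resets, and critics within the range of the class, the minimax regret is $\tilde\Theta(\sqrt T+\eta^{-1/3}T^{2/3})$. This is $T^{5/6}$ at the usual step size. With arbitrary bounded critics and $\eta\le1$, the minimax sample complexity is $\tilde\Theta(1/(\eta\epsilon^2))$. The lower bounds persist in hybrid RL, for any given number of offline trajectories from an optimal policy.

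## 1 Introduction

An actor-critic algorithm maintains a policy and changes it a little after each critic evaluation. A value-based algorithm may replace its policy outright. Whether small updates have a statistical cost is a basic question when the learner must explore.

The known results suggest that they cost little. Optimistic policy optimization attains $\sqrt T$ regret in tabular MDPs (Efroni et al., 2020), linear mixture MDPs (Cai et al., 2020) and linear MDPs (Sherman et al., 2024; Cassel and Rosenberg, 2024). Lin et al. (2026) obtain $1/\epsilon^2$ sample complexity in linear MDPs with a parametric actor. With general function approximation, Liu et al. (2023) obtain $1/\epsilon^3$. Tan et al. (2025) improve this to $1/\epsilon^2$ with NORA, which refits its critic rarely and resets its actor at each refit.

NORA's regret bound has two main terms. The critic contributes $\sqrt{\mathsf{SEC}\cdot T}$, which is the entire regret bound of the value-based algorithm GOLF (Jin et al., 2021; Xie et al., 2022). The actor contributes $\sqrt{dT}$, where $d$ is the Bellman eluder dimension. Tan et al. (2025, Section 4.2) observe that $d$ can grow polynomially with $T$ while the SEC stays small, and they attribute its appearance to the number of critic switches.

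**An open problem.** Their analysis leaves open whether the second term is a cost of their design or a cost of having an actor.

> *Can an actor that moves in small steps achieve $\sqrt T$ regret, or $1/\epsilon^2$ sample complexity, when only the SEC is bounded?*

| Learner | Sample complexity | Regret | Status |
|---|---|---|---|
| GOLF (Xie et al., 2022) | $D/\epsilon^2$ | $\sqrt{DT}$ | Upper bound |
| NORA (Tan et al., 2025) | $d/\epsilon^2$ | $\sqrt{dT}$ | Upper bound |
| **Movement at most $L\le T$** | Needs $L\ge D/\epsilon^2$ | $T\sqrt{D/L}$ | Tight |
| **Step size $\eta$, in-range critics** | $D/\epsilon^2+D/(\eta\epsilon^3)$ | $\sqrt{DT}+(D/\eta)^{1/3}T^{2/3}$ | Tight |
| **Step size $\eta$, bounded critics** | $D/\epsilon^2+D/(\eta\epsilon^2)$ | At least $\sqrt{DT/\eta}$ | Sample complexity tight |

*Table 1: Rates when $\mathsf{SEC}\le D$. The last three rows are new. Regret is capped at $T$. We omit logarithms and polynomial factors in the horizon and the log class size.*

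### 1.1 This paper

The answer is no. Theorem 1 shows that finding an $\epsilon$-optimal policy can require the played policy to travel a distance of $\tilde\Omega(\mathsf{SEC}/\epsilon^2)$. The bound is information-theoretic. It places no restriction on computation, on the use of data, or on what the critic estimates.

Theorem 2 derives the consequences for mirror ascent. With polylogarithmic SEC, a step size near $T^{-1/2}$ forces $T^{5/6}$ regret for critics drawn from the class, and even a constant step size forces $T^{2/3}$. Theorem 3 gives matching upper bounds through a periodic variant of NORA.

### 1.2 Extensions to hybrid RL

Tan et al. (2025) also use offline data covering an optimal policy as a substitute for optimism. Theorem 4 shows that such data cannot substitute for movement, even when the single-policy concentrability coefficient is at most one.

**Notation.** We write $[n]=\{1,\dots,n\}$, $a\vee b=\max\{a,b\}$, and $\mathrm{TV}$ for total variation distance. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide the factors omitted in Table 1. All of these factors are polylogarithmic in $T$ on our instances.

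## 2 Problem setting

**Markov decision processes.** We consider finite episodic MDPs with horizon $H$, action set $\mathcal A$, a fixed initial state $s_1$ and deterministic rewards in $[0,1]$. Each step has its own set of states. A policy is a collection of maps $\pi_h$ from states to distributions over actions, and $\Pi$ is the set of all policies.

A learner chooses $\pi^{(t)}\in\Pi$ using past episodes and its own randomness. After $T$ episodes it outputs a policy $\hat\pi$. Writing $V^\pi$ for the value at $s_1$, a policy is $\epsilon$-optimal if $V^*-V^\pi\le\epsilon$. The regret is $\mathrm{Reg}(T)=\sum_{t\le T}(V^*-V^{\pi^{(t)}})$.

**RL with function approximation.** The learner knows a finite class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ of functions with values in $[0,H]$. We set $\mathcal F_{H+1}=\{0\}$ and
$$\mathcal T_hf_{h+1}(s,a)=r_h(s,a)+\mathbb E\big[\max_{a'}f_{h+1}(s',a')\mid s,a\big].$$

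**Assumption 1 (Realizability and completeness).** $Q^*\in\mathcal F$, and $\mathcal T_h\mathcal F_{h+1}\subseteq\mathcal F_h$ for every $h$.

**Measures of complexity.** We use the SEC of Xie et al. (2022), normalized as in Tan et al. (2025).

**Definition 1 (SEC).** With $\Delta_t=f_h^{(t)}-\mathcal T_hf_{h+1}^{(t)}$,
$$\mathsf{SEC}(\mathcal F,\Pi,T)=\max_h\ \sup_{f^{(t)}\in\mathcal F,\ \pi^{(t)}\in\Pi}\ \sum_{t=1}^T\frac{(\mathbb E_{\pi^{(t)}}\Delta_t)^2}{H^2\vee\sum_{t'<t}\mathbb E_{\pi^{(t')}}\Delta_t^2}.$$

**Definition 2 (Movement).**
$$\mathrm{Mov}(T)=\sum_{t=2}^T\max_{h,s}\mathrm{TV}\big(\pi_h^{(t)}(\cdot|s),\pi_h^{(t-1)}(\cdot|s)\big).$$

Movement is at most the number of policy switches, so a lower bound on movement also bounds the switching cost.

**Policy optimization and actor-critic algorithms.** An *actor-critic with step size $\eta$* starts from the uniform policy. Before each episode it may reset to the uniform policy. It then chooses $\eta_t\in[0,\eta]$ and a critic $g^{(t)}$ with values in $[0,H]$, and updates
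$$\pi_h(a|s)\leftarrow\frac{\pi_h(a|s)\exp(\eta_tg_h^{(t)}(s,a))}{\sum_{a'}\pi_h(a'|s)\exp(\eta_tg_h^{(t)}(s,a'))}.\tag{1}$$
Resets, steps and critics may depend arbitrarily on the past. The critics are *in-range* if
$$\min_{f\in\mathcal F}f_h(s,a)\le g_h^{(t)}(s,a)\le\max_{f\in\mathcal F}f_h(s,a)\qquad\text{for all }t,h,s,a.$$
Members of $\mathcal F$, averages of members, and pointwise maxima over confidence sets are all in-range. This covers DOUHUA, NORA and both versions of NOAH in Tan et al. (2025).

## 3 Incremental actor-critics – The lower bound

### 3.1 Challenges and instance design

Every mixture of policies has the same occupancy measures as some Markov policy. A single randomized Markov policy can therefore test many candidate critics at once, without moving. A hard instance must hide this policy from the learner, while keeping $\mathcal F$ small, complete and of low SEC.

**A way forward.** In our instance, the agent tests a candidate by selecting it from a list in many consecutive rounds. Each list contains the previous selection and fresh random decoys. A Markov policy cannot tell which entry it selected before. If each candidate is a decoy with probability $q$, one policy can reliably keep only about $1/q$ candidates.

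Dense decoys make testing hard. They also let a policy pick up a candidate late and collect its payoff without testing it, which inflates the SEC. We therefore use densities proportional to $2^{-i}$, in decreasing order, and let a test at density $2^{-i}$ cover a $2^{-i}/K$ fraction of the candidates. At each density, one policy then tests about a $1/K$ fraction.

The tests have mean zero. They enlarge the denominators in Definition 1 and leave its numerators unchanged.

**Parameters.** Fix $T\ge T_0$, $L\in[1,T]$ and $\epsilon\in(0,1/136]$, where $T_0$ is a large absolute constant. Set
$$b=\lceil2\log_2T\rceil,\quad \ell=2b,\quad n=2b+1,\quad J=nb,\quad H=\ell J+2,\quad \alpha=68\epsilon.$$
Let $K$ be the least power of two with $K\ge256nb^2(1+\ell L)$. For large $T_0$ we have $K\le2^b$.

The candidates are indexed by *names* in $\Theta=\{0,1\}^\ell$. For $i\in[b]$, the *cell* $C_i(k)$ consists of the names that share their first $i+\log_2K$ bits with $k$. There are $K2^i$ cells at level $i$. The symbol $\bot$ means "no name", and $C_i(\bot)=\emptyset$.

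An episode consists of an opening step, $J$ *rounds* of $\ell$ steps each, and a closing step. The rounds form $b$ *stages* of $n$ consecutive rounds. Each episode has independent decoy sets $R_1,R_2,\dots$, where $R_j$ contains each name independently with probability
$$q_j=\frac{2^{-i}}{8n}\ \text{ if round $j$ is in stage $i$},\qquad q_j=0\ \text{ if }j>J.$$

Let $N=32(TH)^2$. Let $\psi$ be a bijection from $(\Theta\cup\{\bot\})\times[N]$ to a fixed set of *tags*. A *fresh tag for $z$* is $\psi(z,I)$, with $I$ uniform on $[N]$.

**The MDP $\mathcal M_{\theta,\psi}$.** The learner knows everything except $\theta\in\Theta$ and $\psi$. A *live state* $(X,R,w)$ consists of two sets of names and a tag. A *test state* $(C,\sigma)$ consists of a cell, possibly empty, and signs $\sigma\in\{\pm1\}^\Theta$. Test states are absorbing. The actions are $0$ and $1$.

1. From $s_1$, either action leads to $(R_1,R_2,w)$, where $w$ is a fresh tag for $\bot$.
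2. At the $r$-th step of a round, the names in $X$ agree on their first $r-1$ bits. Action $a$ replaces $X$ by $X^a=\{k\in X:k_r=a\}$. If $r<\ell$, nothing else changes.
3. At the last step of round $j$, the set $X^a$ has at most one element. This is the *winner* $x_j$, with $x_j=\bot$ if $X^a$ is empty. Put $z=x_j$ if round $j$ opens a stage or if $w$ is a tag for $x_j$. Otherwise put $z=\bot$.
4. If round $j$ closes stage $i$, then with probability $1/(2b)$ the episode *exits* to $(C_i(z),\sigma)$, with $\sigma$ uniform.
5. Unless the episode exits, the state after round $j$ is $(X^a\cup R,R_{j+2},w')$, where $w'$ is a fresh tag for $z$.

We say that $k$ *sweeps* a stage if it wins all $n$ of its rounds. An exit after stage $i$ tests $C_i(k)$ if $k$ swept that stage. If no name did, it tests the empty cell.

Rewards vanish before step $H$. At step $H$ they are
$$r_H(X,\emptyset,w)=\tfrac12+\alpha\mathbf 1\{\theta\in X\},\qquad r_H(C,\sigma)=\tfrac12+\tfrac12\sigma_\theta\mathbf 1\{\theta\in C\}.\tag{2}$$

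Let $f^k$ be the optimal Q-function of $\mathcal M_{k,\psi}$. Lemma 1 shows that it does not depend on $\psi$. We take $\mathcal F_h=\{f_h^k:k\in\Theta\}$.

### 3.2 Movement and regret bounds

**Theorem 1 (Movement lower bound).** There are absolute constants $T_0,C_1$ such that the following holds for $T\ge T_0$, $L\in[1,T]$ and $\epsilon\in(0,1/136]$. Every $\mathcal M_{\theta,\psi}$ satisfies Assumption 1, with
$$|\mathcal A|=2,\quad H=O(\log^3T),\quad|\mathcal F_h|\le4T^4,\quad\mathsf{SEC}(\mathcal F,\Pi,T)\le C_1(1+\epsilon^2L)\log^7T.$$
For every learner there is a pair $(\theta,\psi)$ for which
$$\mathbb P\Big(\mathrm{Mov}(T)\le L\ \text{ and one of }\pi^{(1)},\dots,\pi^{(T)},\hat\pi\text{ is }\epsilon\text{-optimal}\Big)\le\tfrac14.$$

*Proof sketch.* Suppose a policy still holds the name $k$ after stage $i$ with probability about $2^{-i}$. The corresponding mean Bellman error is $O(\alpha2^{-i})$, and the policy tests $C_i(k)$ with probability $\tilde\Omega(2^{-i})$. Each of the $K2^i$ cells then contributes $\tilde O(\alpha^22^{-i})$ to the SEC, for a total of $\tilde O(K\alpha^2)$.

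For random $\psi$, the tags carry essentially no information. A name can then sweep stage $i$ only if the policy favors it over the decoys. A path of policies of length $L$ favors $\tilde O(2^iL)$ names, whose cells cover a small fraction of $\Theta$. Most values of $\theta$ are never tested. Appendix A gives the full proof. ∎

**Theorem 2 (Lower bounds for actor-critics).** Let $T\ge T_0$ and $D\ge2C_1\log^7T$, and put $D'=D/(2C_1\log^7T)$. In each case below there is a family from Theorem 1 with $\mathsf{SEC}\le D$. Every learner of the stated kind satisfies the conclusion with probability at least $3/4$ on some member of that family.

**(a)** If $\mathrm{Mov}(T)\le L$ always holds, where $1\le L\le T$, then
$$\mathrm{Reg}(T)\ge\tfrac1{136}\min\big\{T,\ T\sqrt{D'/L}\big\}.$$

**(b)** An actor-critic with step size $\eta$ and in-range critics has
$$\mathrm{Reg}(T)\ge\tfrac1{136}\min\big\{T,\ \sqrt{D'T}\vee(D'/\eta)^{1/3}T^{2/3}\big\}.$$

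**(c)** An actor-critic with step size $\eta$ and arbitrary critics in $[0,H]$ neither plays nor outputs an $\epsilon$-optimal policy, provided that $\epsilon\le1/136$ and
$$T\le\frac{D'}{\epsilon^2}\Big(1\vee\frac1{2\eta H}\Big).$$

*Proof sketch.* One update moves the policy by at most $\eta$ times the spread of the critic's values at a state. Resets at most double the total distance. On live states, in-range critics have spread $O(\epsilon)$. See Appendix B. ∎

**Consequences for NORA.** NORA uses $\eta=\tilde\Theta(\sqrt{d/T})$. If $d$ is replaced by a polylogarithmic bound on the SEC, part (b) gives regret $\tilde\Omega(T^{5/6})$ for every switching rule and reset schedule. Allowing bonuses, or any other bounded critic, still leaves $\tilde\Omega(T^{3/4})$ by part (c).

This does not contradict the $\sqrt{dT}$ bound. The closing states with $X=\{k\}$ show that $d\ge T^4-1$ on our instances whenever $\alpha>T^{-1/2}$.

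**Comparison with prior work.** The switching lower bounds we know of for stochastic MDPs are of order $H|\mathcal S||\mathcal A|\log\log T$ in the tabular case (Qiao et al., 2022), and about $dH$ with function approximation (Qiao et al., 2023; Zhao et al., 2023). Xiong et al. (2023) show that $O(dH\log T)$ switches suffice under an eluder condition. Lower bounds polynomial in $T$ are known for adversarial losses (Shi et al., 2023).

Part (a) shows that $\tilde O(\sqrt T)$ regret can require $\tilde\Omega(T)$ switches in a fixed MDP, even with randomized policies. Xie et al. (2022) separate the SEC from the Bellman eluder dimension as numerical quantities. Theorem 2 shows that the two conditions also admit different kinds of algorithms.

Two ingredients are borrowed. Hiding a latent variable behind observations that never repeat is standard in rich-observation lower bounds (Sekhari et al., 2021; Jia et al., 2023). The need to follow one hypothesis for a whole episode is the principle of deep exploration (Osband et al., 2019). The new ingredients are the decoys and the tests at multiple scales, which make these ideas compatible with completeness and a small SEC.

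**Extension to other policy updates.** Part (a) applies to any update rule that moves every action distribution by at most $\zeta\in[1/T,1]$ per episode. It gives regret $\tilde\Omega(\min\{T,\sqrt{DT/\zeta}\})$.

Collecting more data per update does not help. The schedule of Liu et al. (2023) takes $\tilde O(\epsilon^{-2})$ steps of size $\tilde O(\epsilon)$, so its movement is $\tilde O(1/\epsilon)$. Theorem 1 with $L=\epsilon^{-2}$ shows that this schedule fails under polylogarithmic SEC, for every batch size polynomial in $1/\epsilon$.

## 4 Incremental actor-critics – The upper bound

The rates above are attained by combining the critic of GOLF with the resets of NORA on a fixed schedule. For the data $\mathcal D_h$ collected so far, let
$$\mathcal L_h(g,f')=\sum_{(s,a,r,s')\in\mathcal D_h}\big(g(s,a)-r-\max_{a'}f'(s',a')\big)^2.$$

**Algorithm 1 (Periodic NORA).** The inputs are an epoch length $B\in[T]$, a step size $\eta$, and $\beta=32\log(H\max_h|\mathcal F_h|^2/\delta)$. In each epoch of $B$ episodes:

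1. Form the set of $f\in\mathcal F$ with $\mathcal L_h(f_h,f_{h+1})\le\min_{g\in\mathcal F_h}\mathcal L_h(g,f_{h+1})+H^2\beta$ for all $h$.
2. Select a member $f$ that maximizes $\max_af_1(s_1,a)$, and reset the actor.
3. Before each episode, apply (1) with critic $f$ and step $\eta$.

For $\eta=\infty$, the algorithm plays a fixed greedy policy for $f$ throughout the epoch.

**Theorem 3 (Matching upper bounds).** Suppose Assumption 1 holds and $\mathsf{SEC}(\mathcal F,\Pi,T)\le D$, where $D\ge1$. With probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Reg}(T)\le H^2\sqrt{2DT(B+4\beta)}+\frac{2TH(1+\log B)\log|\mathcal A|}{\eta B}.\tag{3}$$
Moreover:

**(a)** With $\eta=\infty$ and $B=\lceil T/L\rceil$, where $1\le L\le T$, it has movement at most $L$ and regret $\tilde O(T\sqrt{D/L})$.

**(b)** With finite $\eta$ and $B=\min\{T,\lceil(T/(D\eta^2))^{1/3}\rceil\}$, its regret is $\tilde O(\sqrt{DT}+(D/\eta)^{1/3}T^{2/3})$.

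**(c)** Suppose step 3 instead uses the critic $H\mathbf 1\{a=\pi^f_h(s)\}$, where $\pi^f$ is a deterministic greedy policy for $f$. Then $\tilde O(D(1+1/\eta)/\epsilon^2)$ episodes suffice to output an $\epsilon$-optimal policy with probability at least $7/8-\delta$.

*Proof sketch.* Optimism bounds the regret by the Bellman error plus the actor's loss against the greedy action. We apply Definition 1 separately at each position within an epoch. The actor's loss at position $r$ is at most $H\log|\mathcal A|/(\eta r)$. See Appendix C. ∎

**Quality of the bounds.** Each part of Theorem 3 matches the corresponding part of Theorem 2 up to polylogarithmic factors, which we have not optimized. In particular, an actor with in-range critics attains $\tilde O(\sqrt{DT})$ regret exactly when $\eta=\tilde\Omega(\sqrt{T/D})$. At that step size, a single update from the uniform policy is already greedy to within the target accuracy.

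## 5 Extension to hybrid RL

The guarantee for NOAH-$*$ (Tan et al., 2025, Theorem 4) also contains the term $\sqrt{dT}$. It assumes offline data whose distribution $\mu$ has a bounded single-policy concentrability coefficient
$$c^*_{\rm off}(\mathcal F)=\max_h\sup_{f\in\mathcal F}\frac{(\mathbb E_{\pi^*}[f_h-\mathcal T_hf_{h+1}])^2}{\mathbb E_\mu[(f_h-\mathcal T_hf_{h+1})^2]},$$
where we read $0/0$ as $0$. Data drawn from $\pi^*$ itself have $c^*_{\rm off}(\mathcal F)\le1$ by Jensen's inequality.

**Theorem 4 (Offline data do not replace movement).** Fix any $N_{\rm off}$. There are modified families, with two additional steps, on which Theorems 1 and 2 hold even if the learner receives $N_{\rm off}$ independent trajectories of an optimal policy. The accuracy and regret in the conclusions are divided by four.

The demonstrated policy takes a second optimal route whose entrance cannot be learned. Ties of this kind are a known obstacle in offline RL (see Song et al., 2023, Section 5.4). Appendix D gives the proof.

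## 6 Conclusions and future work

Under a bounded SEC, the distance traveled by the policy is a statistical resource. Finding an $\epsilon$-optimal policy can require $\tilde\Theta(\mathsf{SEC}/\epsilon^2)$ movement, which is the same order as the optimal number of episodes. An actor with a polynomially small step size is therefore polynomially less efficient than GOLF, whatever critic it uses.

Three questions remain. First, with arbitrary bounded critics and $\eta=T^{-1/2}$, we determine the sample complexity but only place the regret between $T^{3/4}$ and $T^{5/6}$. Second, our movement is a maximum over states, so the results do not cover trust regions imposed only on average. Third, the proof uses the Markov property of the actor, and it would be useful to know how much within-episode memory removes the barrier.

## Appendix A: Proofs for Theorem 1

### A.1 Realizability and completeness

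Let $\gamma_j$ be the probability that no exit occurs at the end of round $j$ or later, given that round $j$ is reached. Let $\lambda_j=\prod_{j'\ge j+2}(1-q_{j'})$. There are $b$ chances to exit, and $\sum_jq_j\in[1/16,1/8]$. Hence
$$\gamma_j\ge\tfrac12,\qquad\lambda_j\ge\tfrac78.\tag{4}$$

For a live state and an action, put $Y=X^a\cup R$. We treat the closing step as round $J+1$, with $Y=X$ and $\gamma_{J+1}=\lambda_{J+1}=1$.

**Lemma 1.** For every $\psi$,
$$f_h^k=\begin{cases}\frac12+\alpha\gamma_j\big(1-\lambda_j\mathbf 1\{k\notin Y\}\big)&\text{on live states of round }j,\\[2pt]\frac12+\frac12\sigma_k\mathbf 1\{k\in C\}&\text{on test states},\\[2pt]v^*:=\frac12+\alpha\gamma_1\big(1-\prod_j(1-q_j)\big)&\text{at }s_1.\end{cases}$$
Every $\mathcal M_{\theta,\psi}$ satisfies Assumption 1, and $v^*\ge\frac12+\alpha/34$.

*Proof.* Take the display as a definition. We check that $\mathcal T_hf^k_{h+1}=f_h^k$ for $h<H$. This is immediate on test states.

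At a live state, one of the two actions retains $k$ if $k\in X$. Therefore
$$\max_af_h^k=\tfrac12+\alpha\gamma_j\big(1-\lambda_j\mathbf 1\{k\notin X\cup R\}\big).$$
Within a round, the two sets in the next state have union $Y$, which gives the identity.

At the end of round $j$, if there is no exit, their union is $Y\cup R_{j+2}$. Since $(1-q_{j+2})\lambda_{j+1}=\lambda_j$, the expected next value is
$$\tfrac12+\alpha\gamma_{j+1}\big(1-\lambda_j\mathbf 1\{k\notin Y\}\big).$$
An exit has expected next value $\frac12$, whatever the tag. The probability of no exit is $\gamma_j/\gamma_{j+1}$, so averaging gives the identity. At $s_1$, it follows by averaging over $R_1$ and $R_2$.

By (2), $\mathcal T_H0=f_H^\theta$. Thus $Q^*=f^\theta$ and the class is complete. Finally, $1-\prod_j(1-q_j)\ge1-e^{-1/16}\ge1/17$. ∎

We also have $|\mathcal F_h|\le2^{2b}\le4T^4$ and $H=O(b^3)$.

### A.2 Bounding the SEC

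For $c\in(0,1]$ and $e_1,\dots,e_T\in[0,1]$,
$$\sum_{t=1}^T\frac{e_t}{1\vee c\sum_{t'<t}e_{t'}}\le\frac2c\sum_{t=1}^T\frac{e_t}{1+\sum_{t'<t}e_{t'}}\le\frac{4\log(1+T)}c.\tag{5}$$
The last step uses $x\le2\log(1+x)$ on $[0,1]$ and telescopes.

For use in Appendix D, we allow policy $\pi^{(t)}$ to enter the MDP only with probability $e_t$, all Bellman errors being zero otherwise. For Theorem 1, take $e_t=1$.

**Lemma 2.** $\mathsf{SEC}(\mathcal F,\Pi,T)\le(2048n+256b^2K\alpha^2)\log(1+T)$.

*Proof.* We replace $H^2$ by $1$ in Definition 1, which can only increase the sum. Bellman errors vanish at step 1. Fix a later step, in round $j\le J+1$. Let $i_0=\lfloor(j-1)/n\rfloor$ be the number of completed stages.

By Lemma 1, each nonzero Bellman error has the form $\Delta_t=f_h^{k_t}-f_h^{k_t'}$ with $k_t\ne k'_t$. Its sign is irrelevant, so we order the two names to have
$$p_t:=\mathbb P_{\pi^{(t)}}(\text{live},\,k_t\in Y)\ge\mathbb P_{\pi^{(t)}}(\text{live},\,k'_t\in Y).$$
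The signs on test states are independent and uniform. Consequently:

- Test states contribute zero to the mean, so $|\mathbb E_{\pi^{(t)}}\Delta_t|\le\alpha p_t$.
- Conditional on a test of a cell containing $k_t$, the second moment of $\Delta_t$ is at least $1/4$.

*Case 1: $2^{-i}<p_t\le2^{1-i}$ for some $i\in[i_0]$.* The probability that $k_t$ lies in a decoy set of stage $i$ or later is at most $\frac18\sum_{i'\ge i}2^{-i'}\le2^{-i}/4$.

If $k_t$ lies in none of these sets and still belongs to $Y$, then it won every completed round from the start of stage $i$. Under $\pi^{(t)}$, it therefore sweeps stage $i$ with probability at least $2^{-i}/2$. The exit coin is independent, so $C_i(k_t)$ is tested with probability at least $2^{-i}/(4b)$.

Group these indices by the pair $(i,C_i(k_t))$. For $t'$ and $t$ in the same group,
$$\mathbb E_{\pi^{(t')}}\Delta_t^2\ge c:=2^{-i}/(16b).$$
Apply (5) to the indicator sequence of the group. The group contributes at most
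$$4\alpha^24^{-i}\cdot\frac{4\log(1+T)}{c}=256b\alpha^22^{-i}\log(1+T).$$
There are $K2^i$ groups at level $i$ and at most $b$ levels. This gives the second term of the bound.

*Case 2: $p_t\le2^{-i_0}$.* If $i_0\ge b-1$, then $p_t\le2/T^2$, and these indices contribute at most $1$.

Otherwise $q:=q_{j+1}\ge2^{-i_0}/(32n)$. Consider any policy that has entered the MDP. It reaches round $j$ with probability at least $1/2$. Independently, neither $k_t$ nor $k_t'$ lies in $R_j$ with probability at least $3/4$.

On these events, at least one of the two names is absent from $X$ when round $j$ begins. The set $R_{j+1}$ is independent of this history. With probability $q(1-q)\ge8q/9$, it omits that name and contains the other. Exactly one of the names then lies in $Y$, whatever actions are taken.

By (4), for every $t'$,
$$\mathbb E_{\pi^{(t')}}\Delta_t^2\ge e_{t'}\cdot\frac q3\Big(\frac{7\alpha}{16}\Big)^2\ge ce_{t'},\qquad c:=\frac{\alpha^22^{-i_0}}{512n}.$$
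Since $p_t\le e_t$, the numerator is at most $\alpha^22^{-i_0}e_t$. By (5), these indices contribute at most $2048n\log(1+T)$. ∎

Since $K=O(L\log^4T)$, Lemma 2 gives the SEC bound in Theorem 1.

### A.3 A slowly moving learner tests few names

Let $\mathrm{Mov}_{\rm live}$ denote Definition 2 with the maximum restricted to live states. Let $\mathcal M_{0,\psi}$ have the transitions of $\mathcal M_{\theta,\psi}$ and a final reward identically equal to $1/2$.

**Lemma 3.** Suppose a learner has $\mathrm{Mov}_{\rm live}(T)\le L$ on every history. Run it on $\mathcal M_{0,\psi}$ with uniformly random $\psi$, and let $U$ be the union of all tested cells. Then $\mathbb E|U|\le|\Theta|/8$.

*Proof. Step 1: removing the information in the tags.* At most $TH$ tags are drawn. Condition on everything before the $m$-th draw, including the earlier arguments of $\psi$.

The new argument $(z,I)$ has been used before with probability at most $(m-1)/N$. Otherwise its image is uniform on the unused tags. The conditional law of the tag is therefore within $2(m-1)/N$ of uniform in total variation.

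Summing over $m$, we can couple the run, except with probability $(TH)^2/N=1/32$, to an *ideal run*. In the ideal run, tags are independent and uniform, and the environment remembers $z$ privately. The remaining steps concern the ideal run.

*Step 2: counting favored names.* For a policy $\pi$, let $u_j^\pi(k)$ be the probability that $k$ wins round $j$ when the round starts from $(R_j\cup\{k\},R_{j+1},w)$, with $w$ uniform. Let $\nu_j^\pi(k)$ be the same probability when it starts from $(R_j,R_{j+1},w)$.

A name can win only if it is in the first set. Hence
$$\nu_j^\pi(k)=q_ju_j^\pi(k),\qquad\sum_k\nu_j^\pi(k)\le1.$$
Coupling the $\ell$ actions of the round under two policies gives
$$\sum_k\big(\nu_j^{\pi'}(k)-\nu_j^\pi(k)\big)_+\le\ell\max_{h,\ s\text{ live}}\mathrm{TV}\big(\pi'_h(\cdot|s),\pi_h(\cdot|s)\big).$$
The maximum of a sequence is at most its first term plus its positive increments. On every history, it follows that
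$$\sum_k\max_{t\le T}u_j^{\pi^{(t)}}(k)\le\frac{1+\ell L}{q_j}.\tag{6}$$

Call the rounds in positions $3,5,\dots,2b+1$ of a stage its *check rounds*. Say that $\pi$ *favors* $k$ in a stage if $u_j^\pi(k)>1/2$ at one of its $b$ check rounds.

By (6), at most $16nb2^i(1+\ell L)$ names are ever favored in stage $i$. Each level-$i$ cell contains a $1/(K2^i)$ fraction of $\Theta$. Over all stages, the cells of favored names therefore cover a fraction of at most
$$16nb^2(1+\ell L)/K\le1/16.\tag{7}$$

*Step 3: other names rarely sweep.* Fix an episode and condition on its policy $\pi$. Let $j$ be a check round. The history through the last action of round $j-2$ is independent of $R_j$, $R_{j+1}$ and the tag of round $j$.

If $k$ wins round $j-1$, then round $j$ starts from $(R_j\cup\{k\},R_{j+1},w)$. Since $\pi$ is Markov, the conditional probability that $k$ wins both rounds $j-1$ and $j$ is at most $u_j^\pi(k)$. Iterating over the check rounds of a stage gives
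$$\mathbb P(k\text{ sweeps the stage})\le\mathbb P(k\text{ wins its first round})\prod_{j\text{ check round}}u_j^\pi(k).$$

At most one name wins the first round. The probability that some unfavored name sweeps the stage is thus at most $2^{-b}$. Over all episodes and stages, this probability is at most $Tb2^{-b}\le1/32$.

Combining this with Step 1 and (7) gives $\mathbb E|U|/|\Theta|\le\frac1{32}+\frac1{32}+\frac1{16}=\frac18$. ∎

### A.4 Completing the proof

**Lemma 4.** For every learner, with $(\theta,\psi)$ uniformly random,
$$\mathbb P\Big(\mathrm{Mov}_{\rm live}(T)\le L\text{ and one of }\pi^{(1)},\dots,\pi^{(T)},\hat\pi\text{ is }\epsilon\text{-optimal}\Big)\le\tfrac5{32}.$$

*Proof.* Modify the learner so that it freezes its policy permanently when an update would take $\mathrm{Mov}_{\rm live}$ above $L$. This changes nothing on the event in question, and Lemma 3 now applies.

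The transitions do not depend on $\theta$. In $\mathcal M_{\theta,\psi}$,
$$V^\pi=\tfrac12+\alpha\,\mathbb P_\pi(\text{no exit},\ x_J=\theta).$$
By Lemma 1 and $\epsilon=\alpha/68$, an $\epsilon$-optimal policy makes this probability at least $1/68$. For fixed $\psi$, each policy is therefore $\epsilon$-optimal for at most $68$ values of $\theta$.

Run the learner on $\mathcal M_{0,\psi}$. Let $W$ contain all winners of round $J$, together with all names for which a played or output policy is $\epsilon$-optimal. Then
$$|W|\le T+68(T+1)\le|\Theta|/32.$$

Now run it on $\mathcal M_{\theta,\psi}$ with the same randomness. If $\theta\notin U\cup W$, then (2) shows by induction over episodes that the two runs coincide. No played or output policy is then $\epsilon$-optimal. Since $\theta$ is independent of the first run,
$$\mathbb P(\theta\in U\cup W)\le\tfrac18+\tfrac1{32}=\tfrac5{32}.\qquad∎$$

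Some fixed pair $(\theta,\psi)$ attains at most this average. Since $\mathrm{Mov}_{\rm live}\le\mathrm{Mov}$, Theorem 1 follows. ∎

## Appendix B: Proofs for Theorem 2

Since $D'\ge1$, any choice with $\epsilon^2L\le D'$ gives $\mathsf{SEC}\le D$. Suppose also that $\mathrm{Mov}_{\rm live}(T)\le L$ always holds. Lemma 4 then gives an instance on which, with probability at least $3/4$, no played or output policy is $\epsilon$-optimal. On this event $\mathrm{Reg}(T)\ge\epsilon T$.

**(a)** Take $\epsilon=\frac1{136}\min\{1,\sqrt{D'/L}\}$.

For the other parts, suppose the critic's values at each live state lie in an interval of length $\omega$. Update (1) leaves every action with at least $e^{-\eta\omega}$ times its previous probability. It therefore moves the policy on live states by at most $\eta\omega$.

By the triangle inequality, a reset moves the policy by at most the distance traveled since the previous reset. Thus
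$$\mathrm{Mov}_{\rm live}(T)\le\min\{T,\ 2\eta\omega T\}.\tag{8}$$
Let $L$ be the larger of $1$ and the right side of (8). If $L=1$, then $\epsilon^2L\le D'$ holds automatically.

**(b)** By Lemma 1, in-range critics lie in $[\frac12,\frac12+\alpha]$ on live states. We may take $\omega=68\epsilon$. Choose
$$\epsilon=\tfrac1{136}\min\Big\{1,\ \sqrt{D'/T}\vee\big(D'/(\eta T)\big)^{1/3}\Big\}.$$
Then $\min\{\epsilon^2T,\ 136\eta\epsilon^3T\}\le D'$, as required.

**(c)** Take $\omega=H$. The hypothesis on $T$ says exactly that $\epsilon^2\min\{T,2\eta HT\}\le D'$. ∎

## Appendix C: Proofs for Theorem 3

### C.1 Concentration of the empirical loss

This is the standard argument for GOLF (Jin et al., 2021), written for an arbitrary sequence of policies.

**Lemma 5.** With probability at least $1-\delta$, the following holds at every time $t$. The set in step 1 of Algorithm 1 contains $Q^*$, and each of its members satisfies
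$$\sum_{t'<t}\mathbb E_{\pi^{(t')}}(f_h-\mathcal T_h f_{h+1})^2\le4H^2\beta\qquad\text{for all }h.$$

*Proof.* Fix $h$, $g\in\mathcal F_h$ and $f'\in\mathcal F_{h+1}$. Let $Z_t$ be the contribution of episode $t$ to $\mathcal L_h(g,f')-\mathcal L_h(\mathcal T_hf',f')$. Its conditional mean is $\mu_t=\mathbb E_{\pi^{(t)}}(g-\mathcal T_hf')^2$. Moreover,
$$|Z_t|\le4H|g-\mathcal T_hf'|(s_h,a_h)\le4H^2,$$
so its conditional second moment is at most $16H^2\mu_t$.

Let $\xi=1/(32H^2)$. Since $e^x\le1+x+x^2$ on $[-1,1]$, the conditional expectation of $e^{-\xi Z_t}$ is at most $e^{-\xi\mu_t/2}$. Ville's inequality and a union bound over $(h,g,f')$ show that, with probability at least $1-\delta$,
$$\mathcal L_h(g,f')-\mathcal L_h(\mathcal T_hf',f')\ge\tfrac12\sum_{t'<t}\mu_{t'}-H^2\beta\qquad\text{for all }t,h,g,f'.$$

Taking $f'=Q^*_{h+1}$ shows that $Q^*$ is in the set. For a member $f$, take $(g,f')=(f_h,f_{h+1})$. Completeness bounds the left side by $H^2\beta$, which gives the second claim. ∎

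### C.2 Regret decomposition

Work on the event of Lemma 5. Let $f^{(t)}$ be the function selected in the epoch containing episode $t$, and put $\Delta_{t,h}=f_h^{(t)}-\mathcal T_hf_{h+1}^{(t)}$. Optimism and telescoping give
$$V^*-V^{\pi^{(t)}}\le\sum_{h}\mathbb E_{\pi^{(t)}}\Delta_{t,h}+G_t,$$
where
$$G_t=\sum_h\mathbb E_{\pi^{(t)}}\big[\max_af_h^{(t)}(s_h,a)-f_h^{(t)}(s_h,a_h)\big].$$

Let $m=\lceil T/B\rceil\le2T/B$ be the number of epochs. For $P\subseteq[B]$, let $I$ be the set of episodes whose position within their epoch lies in $P$.

Fix $h$. Let $A_t$ be the sum of $\mathbb E_{\pi^{(t')}}\Delta_{t,h}^2$ over earlier episodes $t'$ with the same position as $t$. Applying Definition 1 at each position gives
$$\sum_{t\in I}\frac{(\mathbb E_{\pi^{(t)}}\Delta_{t,h})^2}{H^2\vee A_t}\le|P|D.$$
Within an epoch, $\Delta_{t,h}$ is fixed, so the $A_t$ sum to at most $4H^2\beta$ by Lemma 5. Cauchy–Schwarz and a sum over $h$ yield
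$$\sum_{t\in I}\big(V^*-V^{\pi^{(t)}}\big)\le H^2\sqrt{Dm|P|(|P|+4\beta)}+\sum_{t\in I}G_t.\tag{9}$$

### C.3 Bounding the tracking error

At position $r$, the policy is proportional to $\exp(\eta rf_h)$. It maximizes $\eta r\langle f_h(s,\cdot),p\rangle$ plus the entropy of $p$. Comparing with the greedy action gives $G_t\le H\log|\mathcal A|/(\eta r)$. Taking $P=[B]$ in (9) proves (3).

For (a), there are at most $m-1\le L$ switches, and the regret follows by substitution.

Part (b) also follows by substitution if $(T/(D\eta^2))^{1/3}\le T$. Otherwise $(D/\eta)^{1/3}T^{2/3}\ge T$, and the trivial bound $HT$ suffices.

For (c), take
$$B=\Big\lceil\frac{\log(16H^2|\mathcal A|/\epsilon)}{\eta H}\Big\rceil,\qquad m=\Big\lceil\frac{256H^4D(1+4\beta)}{\epsilon^2}\Big\rceil,\qquad T=mB.$$
At position $B$, the actor disagrees with $\pi^f$ at any state with probability at most $|\mathcal A|e^{-\eta HB}$. Hence $G_t\le\epsilon/16$.

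By (9) with $P=\{B\}$, the last policies of the epochs have average suboptimality at most $\epsilon/8$. Output one of them uniformly at random and apply Markov's inequality. ∎

## Appendix D: Proofs for Theorem 4

**Construction.** Let $N'=4(T+N_{\rm off})$ and fix a function $\chi:[N']\to\{0,1\}$. A new initial state leads to a uniformly random context $y\in[N']$. At $y$, action $\chi(y)$ leads to an absorbing state with final reward $v^*$. The other action leads to the initial state of $\mathcal M_{\theta,\psi}$. We extend every $f^k$ by the constant $v^*$ on the new states.

Since $f_1^k\equiv v^*$, Assumption 1 still holds, and all Bellman errors vanish on the new states. Lemma 2 was proved with arbitrary entry probabilities, so the SEC bound is unchanged. The policy that plays $\chi(y)$ is optimal, and we draw the offline trajectories from it.

**The learner cannot avoid the hard instance.** Draw $\chi$ uniformly at random. At any time, the learner has seen at most $N'/4$ contexts. Conditional on its history, the other values of $\chi$ are independent uniform bits.

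The probability that its current policy enters $\mathcal M_{\theta,\psi}$ is therefore an average of $N'$ conditionally independent variables in $[0,1]$, with mean at least $3/8$. Apply Hoeffding's inequality and a union bound. All $T+1$ played or output policies enter with probability at least $1/4$, except on an event of probability
$$(T+1)e^{-N'/32}\le1/32.$$
Outside this event, any of these policies that is $\epsilon/4$-optimal restricts to an $\epsilon$-optimal policy of $\mathcal M_{\theta,\psi}$.

**Reduction to the online case.** A learner for $\mathcal M_{\theta,\psi}$ can simulate the hybrid learner. It draws $\chi$, the offline data and the contexts itself. In each episode it plays the restriction of the hybrid policy, and it discards the trajectory if the simulated action equals $\chi(y)$. Its movement on live states equals that of the hybrid learner.

By Lemma 4, the hybrid learner has $\mathrm{Mov}_{\rm live}(T)\le L$ and produces an $\epsilon/4$-optimal policy with probability at most
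$$\tfrac5{32}+\tfrac1{32}<\tfrac14,$$
on average over $(\theta,\psi,\chi)$. This proves the analogue of Theorem 1. Appendix B then gives the analogue of Theorem 2. ∎
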